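# When Is the One-Step Adjoint Method an Optimal Local Protocol?

Claude

*Autonomous unpublished manuscript*

**Abstract—** The one-step adjoint method tunes the fixed point of a contracting network using only messages between neighbors. We ask whether another protocol with this restriction can be faster when computation, memory and message length are free. Our networks have bounded fan-in and fan-out and unit-wise derivative bounds, and they start at equilibrium. The Jacobian is dominated by a matrix with row and column sums at most $\beta\in[1/2,1)$. Let $\kappa=1/(1-\beta)$, and measure error by the expected squared gradient divided by the initial optimality gap. With derivative bounds of order one and $r\ge\kappa$ rounds, the minimax error is $\Theta(\kappa^4/r)$, and the one-step method attains it. The lower bound holds on very large graphs of degree three. On rings, grids of fixed dimension and planar graphs of diameter at least $11r$, the minimax error is instead $\Theta(\kappa^5/r^2)$. This accelerated rate needs no convexity. It is attained by a randomized protocol that uses exhaustive local search.

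## I. INTRODUCTION

Consider a network with dynamics $x^+=f(x,w)$ that contracts to a fixed point $x^*(w)$. We wish to find a stationary point of $E(w)=e(x^*(w))$. The one-step adjoint method adds an adjoint state $y$, writes $z=(x,y)$, and uses the maps

$$T(z,w)=\Big(f(x,w),\ \tfrac{\partial f}{\partial x}(x,w)^{T}y+\nabla e(x)\Big),\qquad h(z,w)=\tfrac{\partial f}{\partial w}(x,w)^{T}y. \tag{1}$$

Its iteration is

$$z_{t+1}=T(z_t,w_t),\qquad w_{t+1}=w_t-\epsilon\,h(z_{t+1},w_t). \tag{2}$$

Flynn [1] motivates this method by two design constraints. Units should communicate only along the network, and they should use only its present state. He proves that a small enough $\epsilon$ gives $\nabla E(w_t)\to0$, and asks how the parameters of the procedure should best be chosen.

Behind that question is a larger one: how fast can a network be optimized at all under these constraints? A different step-size, update pattern or preconditioner might help, and so might a procedure that has nothing to do with gradients. To cover all of these, we keep only the constraint that information crosses one edge per round. Each unit knows its own dynamics and cost completely, and may compute and send anything.

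Let $\mathcal R(G,r)$ be the best guarantee on $\mathbb E\|\nabla E(\hat w)\|^2/(E(w_0)-\inf E)$ that an $r$-round protocol can give for networks on the graph $G$. The model and assumptions are in Section II. With $L_f$ and $L_e$ bounding the second derivatives of the local dynamics and costs, put

$$\kappa=\frac1{1-\beta},\qquad L=\kappa^2(L_e+\kappa L_f).$$

Up to a constant, $L$ bounds the curvature of $E$. Throughout, $c$ and $C$ are positive constants that depend at most on the fan-in and fan-out bound $D\ge3$.

*Theorem 1.1:* Under Assumptions 2.1–2.3, for every $r\ge\kappa$,

$$c\,\frac{L\kappa}{r}\ \le\ \sup_G\mathcal R(G,r)\ \le\ C\,\frac{L\kappa}{r}.$$

The upper bound is attained on every graph by (2), with a constant step-size of order $1/(L\kappa)$ and a random stopping time. The lower bound holds on a graph of maximum degree three with one scalar unit per vertex.

So, in the worst case, neither memory nor unlimited local computation improves on (2) by more than a constant factor. The second result shows that this conclusion depends on the geometry of the network. It uses the padding constant $p$ of a graph (Definition 6.1). This constant is bounded for rings, grids of fixed dimension and planar graphs, and is $O(\log|G|)$ in general.

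*Theorem 1.2:* Under Assumptions 2.1–2.3, let $r\ge\kappa$, and let $G$ have padding constant $p$ and diameter at least $11r$. Then

$$c\,\frac{L\kappa^2}{r^2}\ \le\ \mathcal R(G,r)\ \le\ C\,p^2\,\frac{L\kappa^2}{r^2}.$$

The upper bound does not need the condition on the diameter.

The rate $r^{-2}$ is usually associated with convex problems. Here it holds for nonconvex objectives, with no error bound and no third derivatives. The protocol that attains it solves nonconvex subproblems exactly, so the theorem concerns communication and not running time.

Section III analyzes (2). Section IV realizes a sparse function as the objective of a slowly relaxing network. Section V builds a sparse function on which every local protocol leaves an unsettled layer, which proves Theorem 1.1. Section VI proves Theorem 1.2.

### A. Related Work

Iteration (2) is known as recurrent back-propagation in neural networks [3] and as the one-shot method in design optimization [4]. The convergence analyses closest to our setting are [1], [2]. In bilevel optimization, single-loop methods have been analyzed with condition-number factors $\kappa^5$ [5] and, for a Hessian-free variant, $\kappa^4$ [6]. Our analysis of (2) is a routine small-gain argument, included because Theorem 1.1 needs a bound that is independent of the network size. The new results are the lower bounds and the accelerated protocol.

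Lower bounds for stationary points [7], bilevel problems [8] and decentralized optimization [9], [10] restrict how an algorithm may access the objective. They do not apply once units can send their functions to one another. We use Linial's LOCAL model [11], which has no such restriction. Locality of network optimization problems has been studied for convex objectives through the decay of sensitivities [12], [13]. The closest nonconvex work we know is by Balliu et al. [14]. They find exact local optima of discrete potentials by random clustering and exhaustive improvement, and prove a lower bound on layered graphs of growing degree. They do not consider rates of convergence to stationarity.

We borrow several ideas. The monotone link in Section V and the weak first spring in Theorem 6.5 are adapted from Carmon et al. [7]. Slowing a chain by spreading it along paths comes from [9]. A seeded front moving through coupled layers is the mechanism of spatial coupling [15]. In Section VI, the use of random clusters follows [14], and the saving from spreading a mismatch over a wide boundary is analogous to IMS localization [16].

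## II. ASSUMPTIONS

A network has $n$ units placed at the vertices of a finite connected graph $G$. A vertex may carry any number of units, including none. We write $\operatorname{dist}(i,j)$ for the distance between the vertices of units $i$ and $j$.

Unit $i$ has a state $x_i\in\mathbb R$ and a parameter $w_i\in\mathbb R$. It reads a set $N_i\ni i$ of units within distance one. Its dynamics $f_i(x_{N_i},w_i)$ and cost $e_i(x_{N_i})$ are $C^2$, and $e=\sum_ie_i$. Each unit reads at most $D$ units and is read by at most $D$ units.

*Assumption 2.1 (Contraction):* There are $\beta\in[1/2,1)$ and a nonnegative matrix $A$, with $A_{ij}=0$ for $j\notin N_i$ and all row and column sums at most $\beta$, such that $|\partial f_i/\partial x_j|\le A_{ij}$ everywhere.

*Assumption 2.2 (Unit-wise bounds):* We have $|\partial f_i/\partial w_i|\le1$ and $|\partial e_i/\partial x_j|\le1$. All second partial derivatives of $f_i$ and of $e_i$ are bounded in absolute value by $L_f$ and $L_e$ respectively, where $L_f+L_e>0$. The gap $\Delta=E(w_0)-\inf E$ is finite and positive.

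*Assumption 2.3 (Start at rest):* Each unit is given its coordinates of $w_0$ and of $z_0=z^*(w_0)$, where $z^*(w)$ is the fixed point of $T(\cdot,w)$.

Assumption 2.1 is stronger than contraction in the 2-norm, and it holds for the ring network of [1]. Assumption 2.3 is used by the upper bounds and only strengthens the lower bounds.

The graph, the placement, the sets $N_i$ and the constants above are public. The *data* of unit $i$ are $f_i$, $e_i$ and its initial coordinates. An *$r$-round protocol* outputs a vector $\hat w$ in which $\hat w_i$ is a function of the public information, a shared random variable, and the data of the units within distance $r$ of $i$. Every message-passing algorithm with $r$ rounds has this form. We define

$$\mathcal R(G,r)=\inf_{\text{protocols}}\ \sup_{\text{networks on }G}\ \frac{\mathbb E\|\nabla E(\hat w)\|^2}{\Delta}.$$

Norms are Euclidean unless marked otherwise. Absolute values and inequalities between vectors are coordinatewise. We often use that a nonnegative matrix with row and column sums at most $a$ has norm at most $a$. Finally, set $\Lambda=4D^3L$.

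## III. THE RATE OF THE ONE-STEP METHOD

The set $Z=\{(x,y):\|y\|_\infty\le D\kappa\}$ is invariant under $T$, because $\beta D\kappa+D=D\kappa$. It contains $z^*(w)$, and the implicit function theorem gives $\nabla E(w)=h(z^*(w),w)$.

Let $R_{ij}=\mathbf 1[j\in N_i]$, and define

$$M=D(L_e+\kappa L_f)R^TR,\qquad \bar A=(I-A)^{-1},\qquad H=4\bar A^TM\bar A.$$

The matrix $M$ is symmetric, with row sums at most $\Lambda/(4\kappa^2)$. For $z,z'\in Z$, write $X=|x-x'|$, $Y=|y-y'|$ and $W=|w-w'|$. The mean value theorem and $R\ge I$ give

$$\begin{aligned}
|f(x,w)-f(x',w')|&\le AX+W,\\
|T_y(z,w)-T_y(z',w')|&\le A^TY+M(X+W),\\
|h(z,w)-h(z',w')|&\le Y+M(X+W),
\end{aligned}\tag{3}$$

where $T_y$ is the second component of $T$. Taking $W=0$ shows that the iterates of $T(\cdot,w)$ converge to $z^*(w)$.

*Proposition 3.1:* Let $z^m$ and $z'^m$ be the iterates of $T(\cdot,w)$ and $T(\cdot,w')$ from a common point of $Z$. Then $|h(z^m,w)-h(z'^m,w')|\le HW$ for every $m$. The matrix $H$ is symmetric and nonnegative, and

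$$\sum_jH_{ij}\le\Lambda,\qquad \sum_jH_{ij}\operatorname{dist}(i,j)^2\le8\kappa^2\Lambda. \tag{4}$$

The maps $x^*$, $y^*$ and $\nabla E$ have Lipschitz constants $\kappa$, $\Lambda/2$ and $\Lambda$.

*Proof:* Induction in (3) gives $|x^m-x'^m|\le\bar AW$, and then $|y^m-y'^m|\le2\bar A^TM\bar AW$. The bound on $h$ follows because $\bar A\ge I$. The row and column sums of $\bar A$ are at most $\kappa$, which gives the first part of (4). Letting $m\to\infty$ gives the Lipschitz constants.

The $(i,j)$ entry of $(A^T)^aMA^b$ vanishes unless $\operatorname{dist}(i,j)\le a+b+2$. So the second sum in (4) is at most

$$\frac{\Lambda}{\kappa^2}\sum_{a,b\ge0}\beta^{a+b}(a+b+2)^2\le8\kappa^2\Lambda.\qquad∎$$

*Proposition 3.2:* With $\epsilon=1/(4\kappa\Lambda)$, iteration (2) satisfies $\sum_{t\ge0}\|\nabla E(w_t)\|^2\le16\kappa\Lambda\Delta$. Consequently $\mathcal R(G,r)\le32\kappa\Lambda/r$ on every graph.

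*Proof:* Put $h_t=h(z_{t+1},w_t)$, $d_t=\epsilon\|h_t\|$, $a_t=\|x_t-x^*(w_t)\|$ and $b_t=\|y_t-y^*(w_t)\|$. Then $a_0=b_0=0$. By (3) and Proposition 3.1,

$$a_{t+1}\le\beta a_t+\kappa d_t,\qquad b_{t+1}\le\beta b_t+\frac{\Lambda}{4\kappa^2}a_t+\frac\Lambda2d_t,$$

$$\|h_t-\nabla E(w_t)\|\le b_t+\frac{\Lambda}{2\kappa^2}a_t.$$

Take $\ell^2$ norms of these sequences over any finite initial range of $t$. We obtain $\|a\|\le\kappa^2\|d\|$ and $\|b\|\le\frac34\kappa\Lambda\|d\|$. Since $\kappa\ge2$,

$$\sum_t\|h_t-\nabla E(w_t)\|^2\le(\kappa\Lambda)^2\|d\|^2=\tfrac1{16}\sum_t\|h_t\|^2.$$

Summing the descent inequality for $E$ and applying Cauchy–Schwarz gives

$$\Delta\ge\epsilon\big(\tfrac34-\tfrac{\Lambda\epsilon}2\big)\sum_t\|h_t\|^2\ge\tfrac\epsilon2\sum_t\|h_t\|^2.$$

Hence $\sum_t\|\nabla E(w_t)\|^2\le\frac{25}{16}\cdot\frac{2\Delta}{\epsilon}\le16\kappa\Lambda\Delta$.

One iteration takes two rounds. In the first, units exchange $x_t$. In the second, they exchange $x_{t+1}$ and the terms of $T_y$. The protocol outputs $w_t$ for a shared uniform $t\in\{0,\dots,\lfloor r/2\rfloor\}$. ∎

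## IV. REALIZING A SPARSE FUNCTION AS A NETWORK

A *factor model* consists of a connected bipartite graph $\Gamma$ between variables $j$ and factors $a$, with degrees at most $D_0$, and a function

$$F(u)=\sum_aU_a\big(\langle B_a,u\rangle,\langle B'_a,u\rangle\big).$$

The vectors $B_a,B'_a$ have entries in $[-1,1]$ and are supported on the neighbors of $a$. Each $U_a$ is smooth and bounded below, with first and second partial derivatives bounded by $C_0\ge1$. The *data* of factor $a$ are $(U_a,B_a,B_a')$. We assume $\Delta_F=F(0)-\inf F>0$.

The next result multiplies the curvature of $F$ by order $L$ and slows communication by order $\kappa$.

*Proposition 4.1:* Let $N=\lceil\kappa\rceil$. For every factor model there are a network and a linear map $w\mapsto u(w)$ with the following properties.

(a) The network satisfies the assumptions with $D=3$ and $w_0=0$. It has one unit per vertex of a graph of maximum degree three. The public information and the map $u$ do not depend on the factor data.

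(b) For some $c_0>0$ depending only on $D_0$ and $C_0$, and for all $w$,

$$\frac{\|\nabla E(w)\|^2}{\Delta}\ge c_0L\,\frac{\|\nabla F(u(w))\|^2}{\Delta_F}.$$

(c) For any $r$-round protocol, $u_j(\hat w)$ is a function of the shared randomness and the data of the factors within $\Gamma$-distance $r/N+2$ of $j$.

*Proof:* Let $b=\beta^2$. Since $\beta^\kappa\ge1/4$, we have $b^N\ge1/64$. Choose $\lambda>0$ with $L_f\lambda\le(\beta-b)/2$ and $L_e\lambda\le1$. Let $D_1$ be the least integer with $2^{D_1}\ge2D_0$. A *line* is a sequence of $N$ units, each of which takes $b$ times the state of its predecessor. The network has five kinds of components.

1. Each variable $j$ has an *input line*. Its first unit has no predecessor, and its $l$-th unit also adds its parameter $w_{j,l}$. No other parameters enter $f$. At equilibrium the last unit has state $\lambda u_j$, where $u_j(w)=\lambda^{-1}\sum_lb^{N-l}w_{j,l}$.

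2. That last unit is the root of a binary tree of depth $D_1$, in which each child takes $b/2$ times its parent.

3. For each edge $(j,a)$ of $\Gamma$, two *delay lines* start from distinct unused leaves of this tree. In the last unit of these two lines, the weight $b$ is replaced by $bB_{a,j}$ and $bB'_{a,j}$ respectively.

4. Each factor $a$ has two binary trees of depth $D_1$, one for $B_a$ and one for $B'_a$. Their leaves are the last units of the corresponding delay lines, padded with units that have $f_i=0$. Each parent takes $b/2$ times the sum of its children. Each root feeds an *output line*. At equilibrium the $l$-th units of the two output lines have states $\lambda c_l\langle B_a,u\rangle$ and $\lambda c_l\langle B'_a,u\rangle$, where $c_l=b^{N+l}(b/2)^{2D_1}$.

5. For each $a$ and $l\le N$, a *readout* unit $i$ reads these two states $x',x''$. With $\omega=c_N^2/C_0$, set
$$U_{a,l}(x',x'')=\omega\lambda^2\,U_a\Big(\frac{x'}{\lambda c_l},\frac{x''}{\lambda c_l}\Big),\qquad f_i=bx_i+L_fU_{a,l},\qquad e_i=x_i+L_eU_{a,l}.$$

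All other costs are zero. Two vertices are adjacent when the unit at one reads the unit at the other.

The first partial derivatives of $U_{a,l}$ are at most $\lambda$, and its second partial derivatives are at most $1$. The linear weights and the readout self-weights contribute at most $b$ to any row or column sum. The nonlinear terms add at most $\beta-b$. The degree bounds are immediate from the construction. This proves (a), apart from the condition on $\Delta$, which follows from the next formula.

Summing the readout costs at equilibrium gives

$$E(w)=\Big(L_e+\frac{L_f}{1-b}\Big)N\omega\lambda^2F(u(w)).$$

The map $u$ is onto. Its rows are orthogonal, each with squared norm at least $N/(4096\lambda^2)$. Also $1/(1-b)\ge\kappa/2$, and $\omega$ is bounded below in terms of $D_0$ and $C_0$. This proves (b).

For (c), assign components 1–2 to their variable and components 3–5 to their factor. At $w_0=0$, every unit other than a readout has equilibrium state zero. The readout equilibria of $a$ depend only on $U_a$. The adjoint equilibrium is obtained by propagating backward from the readouts. Therefore the data of a unit assigned to $a$ depend only on the data of $a$. The data of a unit assigned to $j$ depend only on the factors adjacent to $j$.

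Passing from one variable to another through a factor requires crossing two whole delay lines. So the units within distance $r$ of the input line of $j$ are assigned to vertices within $\Gamma$-distance $r/N+1$ of $j$. This proves (c). ∎

## V. THE LOWER BOUND FOR GENERAL NETWORKS

A simple chain is not hard in our model, because distant units could guess its final state. We therefore replace each link of a chain by a large layer with a hidden pattern. Only the first layer is told the pattern. Near-stationarity forces every layer to display it, but the last layer cannot find it locally.

### A. The hidden pattern

We use the graphs of Lubotzky, Phillips and Sarnak [17]. If $d-1$ is a prime congruent to $1$ modulo $4$, there are $d$-regular graphs of arbitrarily large size and girth whose adjacency eigenvalues, other than the single eigenvalue $d$, have modulus at most $2\sqrt{d-1}$. Take such a *base graph*, with vertex set $V$ and $m=|V|$.

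Choose independent uniform labels $s_v\in[32]$ for $v\in V$. Given the labels, choose independently for each edge $vv'$ a uniform permutation $\pi_{vv'}$ of $[32]$ subject to $\pi_{vv'}(s_v)=s_{v'}$. Set $\pi_{v'v}=\pi_{vv'}^{-1}$.

Let $I=V\times[32]$, $I_1=\{(v,s_v):v\in V\}$, $I_0=I\setminus I_1$, and $\sigma=\mathbf 1_{I_1}-\frac1{32}$. Define a symmetric matrix on $I$ by

$$Q_{(v,a),(v',a')}=\frac1d\Big(\mathbf 1[a'=\pi_{vv'}(a)]-\frac1{32}\Big)\quad\text{if }v\sim v',$$

with all other entries zero. Each row has at most $32d$ nonzero entries, and its absolute sum is at most $2$. For $\xi\in\mathbb R^I$, put

$$\mu_v(\xi)=\xi(v,s_v)-\frac1{31}\sum_{a\ne s_v}\xi(v,a),\qquad \mu(\xi)=\frac1m\sum_v\mu_v(\xi).$$

Thus $\mu(\xi)$ is the mean of $\xi$ on $I_1$ minus its mean on $I_0$.

*Proposition 5.1:* For every $\delta>0$ and all sufficiently large $d$, depending only on $\delta$, the following holds with probability at least $1-e^{-m}$:

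$$\|Q\xi-\mu(\xi)\sigma\|_1\le\delta m\|\xi\|_\infty\quad\text{for all }\xi. \tag{5}$$

*Proof:* Condition on the labels and let $\bar Q$ be the conditional mean of $Q$. For $a\neq s_v$, the value $\pi_{vv'}(a)$ is uniform on $[32]\setminus\{s_{v'}\}$. This gives

$$(\bar Q\xi)(v,a)=\sigma(v,a)\,\frac1d\sum_{v'\sim v}\mu_{v'}(\xi).$$

Let $\|\xi\|_\infty\le1$. Then $|\mu_v(\xi)|\le2$, and $\sum_a|\sigma(v,a)|\le2$. The eigenvalue bound and Cauchy–Schwarz give $\|\bar Q\xi-\mu(\xi)\sigma\|_1\le8m/\sqrt d$. This is at most $\delta m/2$ for large $d$.

For $\xi,\xi'\in\{\pm1\}^I$, the quantity $\langle\xi',(Q-\bar Q)\xi\rangle$ is a sum of $md/2$ independent centered terms, one per edge. Each term ranges over an interval of length at most $128/d$. By Hoeffding's inequality, the sum exceeds $\delta m/2$ with probability at most $\exp(-\delta^2md/2^{14})$. A union bound over the $4^{32m}$ pairs leaves failure probability at most $e^{-m}$ for large $d$. By bilinearity, the bound extends from sign vectors to $[-1,1]^I$. ∎

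### B. The objective

Fix smooth functions on $\mathbb R$ as follows.

- $\Psi=0$ on $(-\infty,\frac14]$, $\Psi=1$ on $[\frac12,\infty)$, and $0\le\Psi'\le8$.
- $0\le\Phi\le12$ and $0\le\Phi'\le2$, with $\Phi'=2$ on $[-2,2]$ and $\Phi'=0$ outside $[-3,3]$.
- $\chi$ is even and convex, $\chi(t)=t^2/2$ on $[-1,1]$, and $\chi'=200$ on $[2,\infty)$.

For $u=(u_1,\dots,u_K)$ with $u_k\in\mathbb R^I$, set $a_1=\sigma$ and $a_k=Qu_{k-1}$ for $k\ge2$. Define

$$F(u)=\sum_{k=1}^K\sum_{i\in I}\Big[\chi(u_{k,i})-\Psi(a_{k,i})\Phi(u_{k,i})\Big]. \tag{6}$$

Let $\xi_k=\Psi'(a_{k+1})\Phi(u_{k+1})\in[0,96]^I$, taken coordinatewise, with $\xi_K=0$. Then

$$\frac{\partial F}{\partial u_{k,i}}=\chi'(u_{k,i})-\Psi(a_{k,i})\Phi'(u_{k,i})-(Q\xi_k)_i. \tag{7}$$

We have $F(0)\le0$, $F\ge-384mK$ and $\nabla F(0)\ne0$. Hence $0<\Delta_F\le384mK$.

Write $\bar u$ for $u$ with every coordinate clipped to $[-2,2]$.

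*Proposition 5.2:* There is an absolute constant $\delta>0$ such that, if (5) holds and $\|\nabla F(u)\|^2\le\delta m/d$, then $\mu(\bar u_K)\ge3/4$.

*Proof:* Say that a property holds *almost everywhere* (a.e.) in a layer if it fails at no more than $C'\delta m$ indices, for an absolute constant $C'$ independent of $k$, $K$ and $d$. Put $\nu_0=1$ and $\nu_k=\mu(\bar u_k)\in[-4,4]$.

At most $1024\,\delta m/d$ coordinates of $\nabla F$ exceed $1/32$ in modulus. By (7), a coordinate with $|u_{k,i}|\ge2$ has a derivative of modulus at least $200-2-192=6$. So $u_k=\bar u_k$ outside at most $1024\,\delta m/d$ indices. Since each column of $Q$ has at most $32d$ nonzero entries, $Qu_k=Q\bar u_k$ a.e. By (5) and Markov's inequality, in every layer,

$$|a_{k,i}-\nu_{k-1}\sigma_i|\le\tfrac1{32}\quad\text{a.e.} \tag{8}$$

On $I_0$ this gives $a_{k,i}\le\frac4{32}+\frac1{32}<\frac14$. Thus $\Psi(a_{k,i})=\Psi'(a_{k,i})=0$ a.e. on $I_0$, in every layer.

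It follows that $\xi_k$ is nonnegative, bounded by $96$, and zero a.e. on $I_0$. For small enough $\delta$ we get $\mu(\xi_k)\ge-1/32$. Applying (5) to $\xi_k$ now yields

$$(Q\xi_k)_i\ge-\tfrac1{16}\ \text{ a.e. on }I_1,\qquad (Q\xi_k)_i\le\tfrac1{16}\ \text{ a.e. on }I_0. \tag{9}$$

By (7) and (9), $\chi'(u_{k,i})\le\frac3{32}$ a.e. on $I_0$. Therefore $\bar u_{k,i}\le\frac18$ a.e. on $I_0$.

Now suppose $\nu_{k-1}\ge3/4$. By (8), $a_{k,i}>\frac12$ a.e. on $I_1$. Then (7) and (9) give $\chi'(u_{k,i})\ge2-\frac3{32}>1$, so $\bar u_{k,i}\ge1$ a.e. on $I_1$. Hence $\nu_k\ge\frac78-O(\delta)\ge\frac34$ for small enough $\delta$.

The exceptional sets in layer $k$ were bounded without using the induction hypothesis, so they do not accumulate. Induction from $\nu_0=1$ finishes the proof. ∎

*Proposition 5.3:* Suppose the base graph has girth greater than $2K+1$. Let $\xi\in[-2,2]^I$ be random. Assume that each $\xi(v,\cdot)$ is a function of a shared random variable, independent of the labels and permutations, and of the permutations on the edges in the radius-$K$ ball about $v$. Then

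$$\Pr[\mu(\xi)\ge3/4]\le 29\,d^{2K+1}/m.$$

*Proof:* Each such ball is a tree. On a tree, any root label and any assignment of permutations determine exactly one consistent labeling, and all these outcomes are equally likely. The root label is therefore uniform and independent of the permutations in the ball.

If $v$ and $v'$ are at distance greater than $2K$, their balls are disjoint. Given the shared variable and the permutations in both balls, $s_v$ and $s_{v'}$ are then independent and uniform, while $\xi(v,\cdot)$ and $\xi(v',\cdot)$ are fixed. The average of $\mu_v$ over $s_v$ is zero, so $\mathbb E[\mu_v(\xi)\mu_{v'}(\xi)]=0$.

For each $v$ there are at most $d^{2K+1}$ vertices within distance $2K$, and $|\mu_v(\xi)|\le4$. Thus $\mathbb E\,\mu(\xi)^2\le16d^{2K+1}/m$. Markov's inequality gives the claim. ∎

*Theorem 5.4:* There is an absolute constant $c>0$ with the following property. For every $r\ge\kappa$ and $\eta\in(0,1)$ there are a graph of maximum degree three and a random network on it, with one unit per vertex and satisfying Assumptions 2.1–2.3, such that every $r$-round protocol has

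$$\Pr\Big[\|\nabla E(\hat w)\|^2\ge c\,\frac{L\kappa\Delta}{r}\Big]\ge1-\eta.$$

*Proof:* Fix $\delta$ from Proposition 5.2 and then $d$ from Proposition 5.1. Both are absolute constants. Let $K=\lfloor r/N\rfloor+4\le5r/\kappa$. Choose a base graph of girth greater than $2K+1$, large enough that $e^{-m}+29d^{2K+1}/m\le\eta$.

The function (6) is a factor model with one factor for each $(k,i)$. In $\Gamma$, the factor $(k,(v,a))$ is adjacent to the variable with the same index. If $k\ge2$, it is also adjacent to all variables $(k-1,(v',a'))$ with $v'\sim v$. This graph does not depend on the random choices, and $D_0$ and $C_0$ are absolute constants. The data of a factor with $k\ge2$ depend only on the permutations at $v$. Only the factors with $k=1$ involve the labels directly.

Apply Proposition 4.1 and put $\hat u=u(\hat w)$. One step in $\Gamma$ changes the layer by at most one and moves at most one edge in the base graph. By part (c), $\hat u_K(v,\cdot)$ depends only on factors within $\Gamma$-distance $K-2$. These lie in layers $k\ge2$ and involve only permutations in the radius-$K$ ball about $v$.

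Proposition 5.3 therefore applies to the clipped vector $\hat u_K$. With probability at least $1-\eta$, both (5) holds and this vector has $\mu<3/4$. Proposition 5.2 then gives

$$\frac{\|\nabla F(\hat u)\|^2}{\Delta_F}\ge\frac{\delta}{384\,dK}.$$

Part (b) of Proposition 4.1 and $K\le5r/\kappa$ complete the proof. ∎

Theorem 5.4 and Proposition 3.2 prove Theorem 1.1. Since $\eta$ is arbitrary and the distribution does not depend on the protocol, a union bound extends the lower bound to the best of the first $r$ iterates of any local algorithm.

## VI. ACCELERATION ON MESHES

*Definition 6.1:* A graph has *padding constant* $p\ge1$ if, for all $t\ge1$ and $\alpha\in(0,1/2]$, it has a random partition into clusters with two properties. Every cluster has diameter at most $pt/\alpha$, measured in $G$. Each fixed ball of radius $t$ lies inside one cluster with probability at least $1-\alpha$.

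Randomly shifted boxes give $p=O(1)$ for rings and grids of fixed dimension. One also has $p=O(1)$ for planar graphs and for graphs excluding a fixed minor [18], and $p=O(\log|G|)$ for every graph with $|G|\geq2$ vertices [19]. Since $G$ is public, these partitions can be sampled from the shared randomness without communication.

We assign a score to paths in parameter space. The best score of an $S$-step path can be nearly attained in about $p\kappa\sqrt S$ rounds. Repeatedly halving $S$ then finds a point from which even a single step scores little.

### A. Scoring paths

Fix an integer $J\ge1$ and put $S_0=2^J$. We first replace $\nabla E$ by a field of finite range.

*Proposition 6.2:* There are $\rho\le C\kappa J$ and a bounded continuous map $g:\mathbb R^n\to\mathbb R^n$ such that $g_i$ depends only on the parameters and data within distance $\rho$ of $i$, and

$$|g(w)-g(w')|\le H|w-w'|,\qquad \|g(w)-\nabla E(w)\|\le\frac{\Lambda}{4S_0}\|w-w_0\|. \tag{10}$$

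*Proof:* Iterate $T(\cdot,w)$ from $z_0$ for $m=\lceil2\kappa\ln(8S_0)\rceil$ steps, and set $g(w)=h(z^m,w)$. Then $\rho=2m+1$ suffices, and $|g_i|\le D\kappa$. Proposition 3.1 gives the first inequality.

Write $\zeta=\|w-w_0\|$. By (3) and Proposition 3.1,

$$\|x^m-x^*(w)\|\le\beta^m\kappa\zeta,\qquad \|y^m-y^*(w)\|\le\Big(\frac\Lambda2\beta^m+\frac{\Lambda}{4\kappa}m\beta^{m-1}\Big)\zeta.$$

The last line of (3) now bounds the error in $g$ by $\Lambda(1+m/\kappa)e^{-m/\kappa}\zeta\le2\Lambda e^{-m/(2\kappa)}\zeta$. This gives the second inequality. ∎

For a path $\gamma=(\gamma^0,\dots,\gamma^S)$ in $\mathbb R^n$, put $v^t=\gamma^{t+1}-\gamma^t$ and $P_i^t=-g_i(\gamma^t)v_i^t$. For $\theta\in[0,1]$, define

$$\operatorname{sc}_\theta(\gamma)=\sum_{t=0}^{S-1}\sum_i\Big[P_i^t-\theta|P_i^t|-(1+\theta)\Lambda(v_i^t)^2\Big].$$

Let $\Omega_{S,\theta}(w)$ be the largest score of an $S$-step path starting at $w$. The maximum exists because $g$ is bounded and continuous. Scores decrease with $\theta$ and add when paths are concatenated. Direct maximization over one step gives

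$$\Omega_{1,\theta}(w)=\frac{(1-\theta)^2}{4(1+\theta)\Lambda}\|g(w)\|^2\ge\frac{\|g(w)\|^2}{24\Lambda}\qquad(\theta\le\tfrac12). \tag{11}$$

Now take a path of at most $S_0$ steps from $w_0$. The descent inequality gives

$$-\langle\nabla E(\gamma^t),v^t\rangle\le E(\gamma^t)-E(\gamma^{t+1})+\tfrac\Lambda2\|v^t\|^2.$$

By (10), replacing $\nabla E$ with $g$ changes the sum over $t$ by at most $\frac{\Lambda}{4S_0}(\sum_t\|v^t\|)^2\le\frac\Lambda4\sum_t\|v^t\|^2$. Therefore

$$\operatorname{sc}_0(\gamma)\le\Delta-\frac\Lambda4\sum_t\|v^t\|^2. \tag{12}$$

### B. Finding a good path locally

*Proposition 6.3:* Let $\alpha\in(0,1/2]$ and $\theta\in[0,1-\alpha]$. From any $w$, in at most $p(\rho+8\kappa\sqrt S)/\alpha$ rounds, the units can compute a random $S$-step path $\hat\gamma$ starting at $w$ such that

$$\operatorname{sc}_\theta(\hat\gamma)\ge0,\qquad \mathbb E\operatorname{sc}_\theta(\hat\gamma)\ge\Omega_{S,\theta+\alpha}(w).$$

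*Proof:* Put $\ell=4\kappa\sqrt S$. Sample a partition from Definition 6.1 with radius $\rho+2\ell$ and failure probability $\alpha$. Let $m_i$ be the smaller of $\rho+2\ell$ and the distance from $i$ to the nearest vertex outside its cluster. Then

$$|m_i-m_j|\le\operatorname{dist}(i,j),\qquad \Pr[m_i<\rho+2\ell]\le\alpha.$$

Call unit $i$ *free* if $m_i>\rho$. Let $\hat\gamma$ maximize $\operatorname{sc}_\theta$ over the paths from $w$ that move only free units. For such paths the score is a sum over clusters, and each summand involves only the parameters and data of its own cluster. Each unit can therefore collect the information in its cluster and compute the lexicographically first maximizer there. This takes the stated number of rounds. The constant path shows that the score is nonnegative.

Let $\gamma$ attain $\Omega_{S,\theta+\alpha}(w)$, and let $v_i^t$ and $P_i^t$ refer to $\gamma$. We compare $\hat\gamma$ with a copy of $\gamma$ in which units stop earlier the closer they are to a cluster boundary. For the analysis only, take an independent uniform $U\in[0,\ell]$ and set

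$$\tau_i=\frac S\ell\,(m_i-\rho-U).$$

Let $\tilde\gamma$ start at $w$ and have increments $v_i^t\mathbf 1[t<\tau_i]$. It moves only free units, so $\operatorname{sc}_\theta(\hat\gamma)\ge\operatorname{sc}_\theta(\tilde\gamma)$.

If $m_i=\rho+2\ell$, then $\tau_i\ge S$. Hence, for $0\le t<S$,

$$\Pr[\tau_i\le t]\le\alpha,\qquad \Pr[\tau_j\le t<\tau_i]\le\alpha\operatorname{dist}(i,j)/\ell. \tag{13}$$

For the second bound, the event requires $m_j<\rho+2\ell$. Given the partition, it also confines $U$ to an interval of length at most $\operatorname{dist}(i,j)$.

By (10),

$$|g_i(\tilde\gamma^t)-g_i(\gamma^t)|\le\sum_jH_{ij}\sum_{\tau_j\le t'<t}|v_j^{t'}|.$$

Let $q_i^t$ be the $(i,t)$ summand of $\operatorname{sc}_\theta(\gamma)$. The map $P\mapsto P-\theta|P|$ is 2-Lipschitz, so

$$\operatorname{sc}_\theta(\tilde\gamma)\ge\sum_{i,t}\mathbf 1[t<\tau_i]\,q_i^t-\mathcal E,\qquad \mathcal E=\sum_{i,j}H_{ij}\sum_{\tau_j\le t'<t<\tau_i}2|v_i^t||v_j^{t'}|.$$

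Since $q_i^t\le|P_i^t|$, the first sum has expectation at least $\operatorname{sc}_\theta(\gamma)-\alpha\sum_{i,t}|P_i^t|$.

In $\mathcal E$, each integer in $[\tau_j,\tau_i)$ is paired with at most $\tau_i-\tau_j\le S\operatorname{dist}(i,j)/\ell$ others. Thus

$$\mathcal E\le\sum_{i,j}H_{ij}\frac{S\operatorname{dist}(i,j)}{\ell}\sum_t\mathbf 1[\tau_j\le t<\tau_i]\big((v_i^t)^2+(v_j^t)^2\big).$$

Using (13), the symmetry of $H$, and (4),

$$\mathbb E\,\mathcal E\le\frac{2\alpha S}{\ell^2}\,8\kappa^2\Lambda\sum_t\|v^t\|^2=\alpha\Lambda\sum_t\|v^t\|^2.$$

The two losses together equal $\operatorname{sc}_\theta(\gamma)-\operatorname{sc}_{\theta+\alpha}(\gamma)$, which proves the claim. ∎

### C. The protocol

Set $S_j=2^{J-j}$, $\alpha_j=1/(4j^2)$ and $\theta_j=\alpha_1+\dots+\alpha_j<1/2$, with $\theta_0=0$. Start from $w^{(0)}=w_0$. For $j=1,\dots,J$, do the following with fresh randomness.

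1. Apply Proposition 6.3 at $w^{(j-1)}$ with $(S,\theta,\alpha)=(S_j,\theta_{j-1},\alpha_j)$. Let $w'$ be the endpoint of the resulting path $\hat\gamma$.
2. Toss a shared fair coin to choose $w^{(j)}=w'$ or $w^{(j)}=w^{(j-1)}$.

The output is $\hat w=w^{(J)}$.

*Theorem 6.4:* Under Assumptions 2.1–2.3, on a graph with padding constant $p$, this protocol uses at most $Cp\kappa2^{J/2}$ rounds and satisfies

$$\mathbb E\|\nabla E(\hat w)\|^2\le49\,\Lambda\Delta\,2^{-J}.$$

Consequently $\mathcal R(G,r)\le Cp^2L\kappa^2/r^2$ for all $r\ge1$.

*Proof:* Condition on $w=w^{(j-1)}$. Following $\hat\gamma$ by an optimal path from $w'$ gives

$$\Omega_{S_{j-1},\theta_{j-1}}(w)\ge\operatorname{sc}_{\theta_{j-1}}(\hat\gamma)+\Omega_{S_j,\theta_{j-1}}(w').$$

Take expectations, and use Proposition 6.3 and monotonicity in $\theta$:

$$\Omega_{S_{j-1},\theta_{j-1}}(w)\ge\Omega_{S_j,\theta_j}(w)+\mathbb E\,\Omega_{S_j,\theta_j}(w')=2\,\mathbb E\,\Omega_{S_j,\theta_j}(w^{(j)}).$$

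By (12), $\Omega_{S_0,0}(w_0)\le\Delta$. Iterating gives $\mathbb E\,\Omega_{1,\theta_J}(\hat w)\le\Delta/S_0$. By (11), $\mathbb E\|g(\hat w)\|^2\le24\Lambda\Delta/S_0$.

The accepted paths join into a path from $w_0$ to $\hat w$ with fewer than $S_0$ steps and with $\operatorname{sc}_0\ge0$. By (12) and Cauchy–Schwarz, $\|\hat w-w_0\|^2\le4S_0\Delta/\Lambda$. By (10), $\|g(\hat w)-\nabla E(\hat w)\|^2\le\Lambda\Delta/(4S_0)$. Combining this with the bound on $g(\hat w)$ gives the stated error.

The number of rounds is at most

$$\sum_{j=1}^J4j^2p\big(\rho+8\kappa2^{(J-j)/2}\big)\le Cp\kappa\big(J^4+2^{J/2}\big)\le Cp\kappa2^{J/2}.$$

Given $r$, use the largest $J$ for which this last bound is at most $r$. If there is none, then $r\le Cp\kappa$, and we output $w_0$, for which $\|\nabla E(w_0)\|^2\le2\Lambda\Delta$. ∎

### D. The matching lower bound

*Theorem 6.5:* If $r\ge\kappa$ and $G$ has diameter at least $11r$, then $\mathcal R(G,r)\ge cL\kappa^2/r^2$. The hard networks use a bounded number of units per vertex.

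*Proof:* Let $K=\lceil r/N\rceil+2\le4r/\kappa$ and $\phi=\log\cosh$. For a uniform sign $s$, take

$$F(u)=\frac1K\phi(u_1-s)+\sum_{k=2}^K\phi(u_k-u_{k-1}),\qquad 0<\Delta_F\le\frac1K.$$

This is a factor model whose graph $\Gamma$ is a path with $2K$ vertices. It begins with the factor containing $s$ and ends with the variable $u_K$.

Lay the network of Proposition 4.1 along a geodesic of $G$ of length $2KN\le11r$. Put the trees of the $l$-th vertex of $\Gamma$ at position $lN$. Put an input line on the $N$ positions ending there, and output lines and readouts on the $N$ positions following it. Run the delay lines along the intervening stretches. Each position then carries a bounded number of units.

Only units at positions up to $2N$ have data depending on $s$. The input line of $u_K$ lies beyond position $(2K-1)N$, which is more than $r$ away. So $\hat u_K=u_K(\hat w)$ is independent of $s$, and $|\hat u_K-s|\ge1$ with probability at least $1/2$.

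On this event, either $|\hat u_1-s|\ge1/2$ or some $|\hat u_k-\hat u_{k-1}|\ge1/(2K)$. Now

$$\sum_{l\ge1}\partial_lF=\frac{\tanh(u_1-s)}K,\qquad \sum_{l\ge k}\partial_lF=\tanh(u_k-u_{k-1})\quad(k\ge2).$$

In either case $\|\nabla F(\hat u)\|_1\ge\tanh(\frac12)/K\ge1/(3K)$. Hence $\|\nabla F(\hat u)\|^2/\Delta_F\ge1/(9K^2)$, and Proposition 4.1(b) finishes the proof. ∎

Theorems 6.4 and 6.5 prove Theorem 1.2.

## VII. CONCLUSION

For the networks considered here, the one-step adjoint method has the best worst-case rate of any local protocol, up to a constant factor. On rings, grids and planar graphs, unlimited local computation improves the guarantee from order $L\kappa/r$ to order $L\kappa^2/r^2$, and the latter is optimal when the diameter is large enough.

Two questions remain open. First, the hard graphs in Theorem 5.4 have size at least exponential in $r/\kappa$. Great size is unavoidable, since Theorem 6.4 with $p=O(\log|G|)$ shows that any such graph has $\log|G|\ge c\sqrt{r/\kappa}$. We have not determined the minimax rate as a function of the number of vertices. Second, we do not know whether the accelerated rate can be attained with polynomial local computation.
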